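# Adjustment Identification Distance in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Scoring a learned causal graph by the causal effects it gets wrong is expensive. For dense graphs on $p$ nodes, the algorithms of Henckel, Würtzen, and Weichwald take $O(p^3)$ time for the parent and ancestor adjustment identification distances (AIDs) and $O(p^4)$ time for the Oset-AID. We lower both bounds to the cost of one matrix product, up to logarithmic factors. With current matrix multiplication exponents, this gives deterministic runtimes $O(p^{9/4+\varepsilon})$ and $O(p^{25/8+\varepsilon})$. The first bound covers the structural intervention distance between DAGs. At no extra cost, we extend all three distances from DAGs and CPDAGs to maximally oriented partially directed acyclic graphs. We also prove that the first two distances are at least as hard as triangle detection, and that merely deciding whether the Oset-AID is zero is at least as hard as 4-clique detection.

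## 1 Introduction

A learned causal graph is often used to choose the covariates to adjust for when estimating an effect. It is then natural to score a learned graph $\mathcal G_{\text{guess}}$ by the number of treatment–outcome pairs for which its advice is wrong in the true graph $\mathcal G_{\text{true}}$. On $p$ nodes, this means checking $p(p-1)$ identification claims.

Peters and Bühlmann (2015) proposed such a score, the structural intervention distance (SID). Their algorithm for directed acyclic graphs (DAGs) takes $O(p^4\log p)$ time. Henckel et al. (2024) placed the SID in a general framework and defined the Parent-AID, Ancestor-AID, and Oset-AID for DAGs and completed partially directed acyclic graphs (CPDAGs). Between DAGs, the Parent-AID is the SID. For graphs with $m$ edges, they compute the first two distances in $O(p(p+m))$ time and the third in $O(p^2(p+m))$ time. To our knowledge, these remain the best bounds. They also leave open how to characterize the pairs of graphs whose Oset-AID is zero.

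Their algorithms run one linear-time graph search per adjustment set, an approach that Wienöbst et al. (2025) developed into a general framework. A faster algorithm has to share work between adjustment sets. The difficulty is that every set opens and blocks different paths, so that no single transitive closure answers all queries.

**Contribution.** We obtain the following deterministic runtimes for every $\varepsilon>0$ (Theorem 9).

| | Henckel et al. (2024), dense graphs | This paper |
|---|---|---|
| Parent-AID and Ancestor-AID | $O(p^3)$ | $O(p^{9/4+\varepsilon})$ |
| Oset-AID | $O(p^4)$ | $O(p^{25/8+\varepsilon})$ |
| Input graphs | DAGs, CPDAGs | DAGs, CPDAGs, MPDAGs |

Maximally oriented partially directed acyclic graphs (MPDAGs) arise when background knowledge or interventional data orient further edges of a CPDAG. We also attain the bounds $O(p(p+m))$ and $O(p^2(p+m))$ on this larger class.

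The algorithms rest on two graphical formulas. One gives all outcomes for which an adjustment set fails (Proposition 2). The other gives all outcomes whose effect is not identifiable (Proposition 4). Apart from parent, child, ancestor, and descendant sets in fixed graphs, each formula involves just one connected component of an induced subgraph of a fixed *undirected* graph. Nogler et al. (2026) showed how to compute many such components at once, and we use their algorithm as a subroutine.

Finally, we give reductions from clique detection and orthogonal vectors to the three distances (Theorem 11). They show what a further speed-up would entail, and they identify an obstacle to any simple characterization of zero Oset-AID.

## 2 Preliminaries

We consider simple graphs on a node set $\mathbf V$ of size $p$, with directed ($\to$) and undirected ($-$) edges. Parents $\mathrm{Pa}$, children $\mathrm{Ch}$, ancestors $\mathrm{An}$, and descendants $\mathrm{De}$ refer to directed edges only, and extend to sets by taking unions. Every node is its own ancestor and descendant. We omit the graph argument when it is clear. Appendix A contains further terminology and the known graphical results that we use.

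**MPDAGs.** A *member* of a graph $\mathcal G$ is a DAG obtained by orienting its undirected edges without creating a new v-structure. The graph is an *MPDAG* if it has a member and every undirected edge takes both directions among the members (Meek, 1995). All members are Markov equivalent. Every DAG and every CPDAG is an MPDAG.

**Amenability.** A path $(V_0,\dots,V_k)$ is *forward* if each of its edges is $V_i-V_{i+1}$ or $V_i\to V_{i+1}$. It is *possibly causal* if the graph has no edge $V_j\to V_i$ with $i<j$, on or off the path (Perković et al., 2017). In that case $V_k$ is a *possible descendant* of $V_0$. The two kinds of path coincide in DAGs and CPDAGs. For $T\ne Y$, the triple $(\mathcal G,T,Y)$ is *amenable* if no possibly causal path from $T$ to $Y$ starts with an undirected edge.

**Valid adjustment.** We take densities to be strictly positive. A set $\mathbf Z\subseteq\mathbf V\setminus\{T,Y\}$ is *valid* for $(T,Y)$ in $\mathcal G$ if
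$$f(y\mid \mathrm{do}(t))=\int f(y\mid t,\mathbf z)f(\mathbf z)\,\mathrm d\mathbf z$$
for every member of $\mathcal G$ and every density $f$ that factorizes according to it. We write
$$\mathrm{Cn}(T,Y)=(\mathrm{De}(T)\setminus\{T\})\cap\mathrm{An}(Y),\qquad \mathbf O(T,Y)=\mathrm{Pa}(\mathrm{Cn}(T,Y))\setminus\mathrm{De}(T).\tag{1}$$
Under amenability, $\mathbf O(T,Y)$ is the optimal adjustment set, or Oset, of Henckel et al. (2022). Henckel et al. (2024, Appendix C) show this for CPDAGs, and our proof of Proposition 6 covers MPDAGs.

**Definition 1** (*Adjustment Identification Distances*). Each of the following strategies returns $\mathsf{none}$ if $(\mathcal G_{\text{guess}},T,Y)$ is not amenable. Otherwise it acts as follows, with all sets taken in $\mathcal G_{\text{guess}}$.

| Strategy | returns $f(y)$ if | and otherwise adjusts for |
|---|---|---|
| Parent | $Y\in\mathrm{Pa}(T)$ | $\mathrm{Pa}(T)$ |
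| Ancestor | $Y\notin\mathrm{De}(T)$ | $\mathrm{An}(T)\setminus\{T\}$ |
| Oset | $Y\notin\mathrm{De}(T)$ | $\mathbf O(T,Y)$ |

The verifier works in $\mathcal G_{\text{true}}$. It accepts $\mathsf{none}$ if the triple is not amenable, $f(y)$ if $Y$ is not a possible descendant of $T$, and an adjustment set if it is valid. A pair $(T,Y)$ of distinct nodes is a *mistake* if its answer is not accepted. The Parent-, Ancestor-, and Oset-AID count the mistakes of the respective strategy.

For DAGs and CPDAGs, these are the distances of Henckel et al. (2024).

**Matrix multiplication.** We use the word RAM with $O(\log p)$-bit words, and $\tilde O$ hides polylogarithmic factors. Let $\mathsf{MM}(q,p)$ be the time needed to multiply a $q\times p$ by a $p\times p$ Boolean matrix. For $k\ge1$, the arithmetic exponent of a $p^k\times p$ by $p\times p$ product is at most $1+k+1/(4k)$. This is due to OpenAI (2026a) for $k=1$ and to Uznański (2026, Corollary 1.2) in general, and it holds over every field (Amanov et al., 2026). A Boolean product can be read off the product over $\mathbb Q$, for which a fixed recursive scheme needs only $O(\log p)$-bit numbers. Hence, for every $\varepsilon>0$,
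$$\mathsf{MM}(p,p)=O(p^{9/4+\varepsilon}),\qquad \mathsf{MM}(p^2,p)=O(p^{25/8+\varepsilon}).\tag{2}$$

## 3 DAG Verification

We first describe all outcomes for which a given adjustment set fails in a DAG. All proofs are in Appendix B.

The *family* of a node $X$ is $\{X\}\cup\mathrm{Pa}(X)$. For a set $\mathbf A$ that contains its own ancestors, the *moral graph* $\mathcal M(\mathbf A)$ is the undirected graph on $\mathbf A$ that joins two nodes if they lie in the family of a common $X\in\mathbf A$. The standard test for validity deletes edges and then builds a moral graph, and both steps depend on the outcome (Lauritzen et al., 1990; van der Zander et al., 2019). The next result removes this dependence.

**Proposition 2** (*One Component Determines Validity*). Let $\mathcal D$ be a DAG, $T$ a node, and $\mathbf Z\subseteq\mathbf V\setminus\{T\}$. Let $\mathbf A=\mathrm{An}(\mathbf Z\cup\{T\})$, and let $\mathbf C$ be the set of nodes other than $T$ that are connected to $T$ in $\mathcal M(\mathbf A)-\mathbf Z$. For $Y\notin\mathbf Z\cup\{T\}$, the set $\mathbf Z$ is invalid for $(T,Y)$ if and only if
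$$Y\in\ \mathrm{De}\big(\mathrm{Ch}(T)\cap\mathbf A\big)\ \cup\ \mathbf C\ \cup\ \mathrm{De}\big(\mathrm{Ch}(\mathbf C)\setminus\mathbf A\big).\tag{3}$$

All children and descendants in (3) are taken in $\mathcal D$ itself, with nothing deleted. Only $\mathbf C$ refers to a graph that varies with the query.

We cannot afford to build this graph for each query, since even one moralization is as hard as a Boolean matrix product (Wienöbst et al., 2025). We use the factor graph $\mathcal F$ of $\mathcal D$ instead (cf. Kschischang et al., 2001). It contains the nodes $\mathbf V$ and, for each $X\in\mathbf V$, a new node $F_X$ joined to every node in the family of $X$. Two nodes are adjacent in $\mathcal M(\mathbf A)$ exactly when they have a common neighbor $F_X$ with $X\in\mathbf A$. Thus $\mathbf C\cup\{T\}$ consists of the nodes of $\mathbf V$ in the component of $T$ in the subgraph of $\mathcal F$ induced by
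$$(\mathbf A\setminus\mathbf Z)\cup\{F_X: X\in\mathbf A\}.\tag{4}$$
The graph $\mathcal F$ has $2p$ nodes and $O(p+m)$ edges, and it is the same for all queries.

## 4 CPDAG and MPDAG Verification

### 4.1 Amenability

In a CPDAG, amenability can be checked by following forward paths that leave $T$ along an undirected edge (Henckel et al., 2024). In an MPDAG, this search can give the wrong answer.

**Example 3** (*Forward Paths Mislead in MPDAGs*). Consider the MPDAG with edges $T-X$, $X-P$, $P-Y$, and $P\to T$. The path $T-X-P-Y$ is forward. However, every path from $T$ to $Y$ contains the parent $P$ of $T$. None of them is possibly causal, so the triple is amenable.

Whether a path is possibly causal depends on all of its chords. It turns out that, for amenability, avoiding the parents of $T$ takes care of all of them.

**Proposition 4** (*One Component Determines Amenability*). Let $T$ be a node in an MPDAG $\mathcal G$. Let $\mathbf K_T$ be the set of nodes other than $T$ that are joined to $T$ by a path of undirected edges avoiding $\mathrm{Pa}(T)$. For $Y\ne T$, the triple $(\mathcal G,T,Y)$ is not amenable if and only if
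$$Y\in\mathrm{NAM}(T):=\mathrm{De}(\mathbf K_T).$$

### 4.2 Reduction to One DAG

Once amenability is known, validity can be checked in any single member. For CPDAGs, this idea appears in van der Zander and Liśkiewicz (2016); see also Perković et al. (2018).

**Lemma 5** (*One Member Suffices*). Let $\mathcal D$ be a member of an MPDAG $\mathcal G$, and let $T\ne Y$.

a) $Y$ is not a possible descendant of $T$ if and only if $(\mathcal G,T,Y)$ is amenable and $Y\notin\mathrm{De}(T,\mathcal G)$.

b) A set $\mathbf Z\subseteq\mathbf V\setminus\{T,Y\}$ is valid for $(T,Y)$ in $\mathcal G$ if and only if $(\mathcal G,T,Y)$ is amenable and $\mathbf Z$ is valid for $(T,Y)$ in $\mathcal D$.

The next result confirms that, for MPDAGs too, Definition 1 gives identification distances in the sense of Henckel et al. (2024). For the parent and Oset strategies it is essentially contained in Perković (2020) and Henckel et al. (2022).

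**Proposition 6** (*The Strategies are Sound and Complete for MPDAGs*). On an MPDAG, each strategy of Definition 1 returns $\mathsf{none}$ exactly when the effect is not identifiable. Otherwise it returns a formula that is correct in every member.

## 5 Algorithms

Propositions 2 and 4 lead to the same connectivity problem, for which we use the following result.

**Proposition 7** (*Components of Many Induced Subgraphs*; Nogler et al., 2026, Main Theorem 1). Given an undirected graph on $n$ nodes and $q\ge1$ node sets, a deterministic algorithm finds the connected components of all $q$ induced subgraphs in $\tilde O(\mathsf{MM}(q,n))$ time.

All other steps are Boolean matrix products or entrywise operations. Algorithm 1 carries out each step for all queries before it moves to the next.

> **Algorithm 1: Batch adjustment verifier**
>
> **Input:** An MPDAG $\mathcal G$ and queries $(T_i,\mathbf Z_i)$ with $T_i\notin\mathbf Z_i$, for $i=1,\dots,q$.
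>
> **Output:** For each $i$, all $Y\notin\mathbf Z_i\cup\{T_i\}$ such that $\mathbf Z_i$ is invalid for $(T_i,Y)$ in $\mathcal G$.
>
> 1. Compute $\mathbf K_T$ and $\mathrm{NAM}(T)$ in $\mathcal G$ for all nodes $T$.
> 2. Find a member $\mathcal D$ and build its factor graph $\mathcal F$. Steps 3–5 refer to $\mathcal D$.
> 3. Compute $\mathbf A_i=\mathrm{An}(\mathbf Z_i\cup\{T_i\})$ for all $i$.
> 4. Compute $\mathbf C_i$ for all $i$ from the subgraphs of $\mathcal F$ induced by the sets (4).
> 5. Compute the set $\mathbf I_i$ on the right side of (3) for all $i$.
> 6. Return $(\mathrm{NAM}(T_i)\cup\mathbf I_i)\setminus(\mathbf Z_i\cup\{T_i\})$ for all $i$.

**Proposition 8** (*Batch Verification*). Algorithm 1 is correct. For $q\ge p$, it can be implemented in $\tilde O(\mathsf{MM}(q,p))$ time, and also in $O(q(p+m))$ time.

The queries are arbitrary, so this applies to any adjustment strategy once its sets are listed. For the three strategies of Definition 1, listing the sets fits within the same bounds. This gives our main result.

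**Theorem 9** (*AIDs in Matrix Multiplication Time*). Let $\mathcal G_{\text{true}}$ and $\mathcal G_{\text{guess}}$ be any combination of DAGs, CPDAGs, and MPDAGs on the same $p$ nodes, with $m$ edges in total. For every $\varepsilon>0$, deterministic algorithms list all mistakes, and hence compute the distance,

a) for the Parent-AID and the Ancestor-AID in time $\tilde O(\mathsf{MM}(p,p))=O(p^{9/4+\varepsilon})$;

b) for the Oset-AID in time $\tilde O(\mathsf{MM}(p^2,p))=O(p^{25/8+\varepsilon})$.

Without fast matrix multiplication, the same tasks take $O(p(p+m))$ and $O(p^2(p+m))$ time, respectively.

For $m=p^\gamma$, the gain over Henckel et al. (2024) is polynomial as soon as $\gamma>5/4$ in a) and $\gamma>9/8$ in b). The gain for dense graphs does not depend on the recent bounds (2). Since $\mathsf{MM}(p^2,p)\le p\,\mathsf{MM}(p,p)$, Strassen's algorithm already gives exponents below $2.81$ and $3.81$. Part a) also covers the distance of Henckel et al. (2024) between a DAG and a partial order, which is an Ancestor-AID.

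## 6 Hardness Results

Several standard hardness hypotheses were announced to be false in 2026, among them the exponential time and $k$-clique hypotheses (OpenAI, 2026b; see arXiv:2612.27091, Section 1.3, for an overview). We therefore assume none. We state reductions, which hold whatever the complexity of the source problems turns out to be.

The main construction concerns the Oset-AID. An *instance* consists of

- disjoint nonempty finite sets $\mathbf T,\mathbf Y,\mathbf U,\mathbf W$,
- a set $s(X)\subseteq\{1,\dots,d\}$ for each of their elements $X$, and
- a relation $\mathbf E\subseteq\mathbf U\times\mathbf W$.

An element $X\in\mathbf U\cup\mathbf W$ is *free* for $(T,Y)\in\mathbf T\times\mathbf Y$ if $s(X)\cap s(T)\cap s(Y)=\emptyset$. The pair $(T,Y)$ is *good* if there is $(U,W)\in\mathbf E$ with both $U$ and $W$ free for it.

**Lemma 10** (*Oset-AID Counts Good Pairs*). From an instance with $n$ elements, one can construct two DAGs whose Oset-AID equals the number of good pairs. They have $O(n+d)$ nodes and $O(n+d+|\mathbf E|+\sum_X|s(X)|)$ edges, and the construction takes time linear in this size. Each of the two DAGs is its own CPDAG.

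In the *$k$-orthogonal vectors* problem ($k$-OV), we are given $k$ lists of $n$ subsets of $\{1,\dots,d\}$. The question is whether one set can be chosen from each list so that the chosen sets have empty intersection.

**Theorem 11** (*Consequences of Faster Algorithms*). Suppose an algorithm for one of the following tasks runs in $O(p^c)$ time, on pairs of DAGs or on pairs of CPDAGs. Then the stated consequence holds, where $c\ge2$ in a)–c) and $c\ge1$ in d) and e).

| | Task | Consequence |
|---|---|---|
| a) | List the parent or ancestor strategy's mistakes | $n\times n$ Boolean products in $O(n^c)$ time |
| b) | Compute the Parent- or Ancestor-AID | Triangle detection on $n$ nodes in $O(n^c)$ time |
| c) | Decide whether the Oset-AID is zero | 4-clique detection on $n$ nodes in $O(n^c)$ time |
| d) | Task b), for $m\le p$ only | 2-OV in $O((nd)^c)$ time |
| e) | Task c), for $m\le p$ only | 3-OV in $O((nd)^c)$ time |

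By Theorem 9 and part a), listing the mistakes of the parent or ancestor strategy has exactly the exponent of Boolean matrix multiplication.

The classical algorithms for triangles (Itai and Rodeh, 1978) and 4-cliques (Eisenbrand and Grandoni, 2004) use matrix products of the same two shapes as Theorem 9. By b) and c), beating these matrix products for the distances would also beat them for triangles and 4-cliques. By d) and e), lowering the sparse exponents $2$ and $3$ would beat exhaustive search for orthogonal vectors by a polynomial factor, even when $d$ is a small power of $n$.

Parts c) and e) bear on the open question about zero Oset-AID. Between DAGs, the Parent-AID is zero exactly when $\mathcal G_{\text{guess}}$ contains $\mathcal G_{\text{true}}$. The Ancestor-AID is zero exactly when the transitive closure of $\mathcal G_{\text{guess}}$ does (Peters and Bühlmann, 2015; Henckel et al., 2024). In contrast, any characterization for the Oset-AID is at least as hard to check as the absence of a 4-clique. Approximating the Oset-AID within any multiplicative factor is also at least this hard.

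## 7 Discussion

Both validity and amenability reduce to connectivity in induced subgraphs of one undirected graph. This allows work to be shared between unrelated adjustment sets, and it lets one algorithm treat DAGs, CPDAGs, and MPDAGs.

Our results are asymptotic, and we have not implemented the algorithms. The matrix multiplication methods behind (2) are not practical, whereas the $O(p(p+m))$ and $O(p^2(p+m))$ algorithms for MPDAGs use only ordinary graph searches. Theorem 11 gives reductions, not unconditional lower bounds. We do not know whether the Oset-AID reduces back to a 4-clique problem, or whether the better of the two runtimes in Theorem 9 can be improved at intermediate densities.

## A Additional Preliminaries

**Paths and blocking.** A *v-structure* is a triple $A\to B\leftarrow C$ with $A$ and $C$ non-adjacent. A *chord* of a path is an edge between two of its non-consecutive nodes, and a path without chords is *induced*.

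In a DAG, an inner node of a path is a *collider* if both of its edges on the path point into it. A set $\mathbf Z$ *blocks* a path if the path has an inner non-collider in $\mathbf Z$ or a collider with no descendant in $\mathbf Z$. It *d-separates* two nodes if it blocks all paths between them. A *back-door path* from $T$ is a path that starts with an edge into $T$.

**Known results.** In the following statements, $T\ne Y$ and $\mathbf Z\subseteq\mathbf V\setminus\{T,Y\}$.

**(A1)** In an MPDAG $\mathcal G$, the density $f(y\mid\mathrm{do}(t))$ is identifiable, meaning that it is the same functional of $f$ for all members, if and only if $(\mathcal G,T,Y)$ is amenable (Perković, 2020).

**(A2)** In a DAG, $\mathbf Z$ is valid for $(T,Y)$ if and only if both of the following hold (Shpitser et al., 2010; Perković et al., 2018; van der Zander et al., 2019):

- (i) $\mathbf Z\cap\mathrm{De}(\mathrm{Cn}(T,Y))=\emptyset$;
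- (ii) $\mathbf Z$ d-separates $T$ and $Y$ after all edges $T\to W$ with $W\in\mathrm{An}(Y)$ are deleted.

In particular, a set without descendants of $T$ is valid if and only if it blocks all back-door paths from $T$ to $Y$. It does so if it contains $\mathrm{Pa}(T)$.

**(A3)** In a DAG, $\mathbf Z$ d-separates $T$ and $Y$ if and only if they are disconnected in $\mathcal M(\mathrm{An}(\mathbf Z\cup\{T,Y\}))-\mathbf Z$ (Lauritzen et al., 1990).

**(A4)** A member of an MPDAG can be found in $O(p+m)$ time (Wienöbst et al., 2021).

**(A5)** For every node $T$ of an MPDAG $\mathcal G$, some member $\mathcal D$ has $\mathrm{Pa}(T,\mathcal D)=\mathrm{Pa}(T,\mathcal G)$ (Fang and He, 2020, Theorem 1, applied to the empty set of additional parents).

**(A6)** In an MPDAG, let $\mathrm{Forb}(T,Y)$ consist of $T$ and all possible descendants of the nodes other than $T$ on possibly causal paths from $T$ to $Y$. If $Y\in\mathrm{De}(T)$ and some set is valid for $(T,Y)$, then $\mathrm{Pa}(\mathrm{Cn}(T,Y))\setminus\mathrm{Forb}(T,Y)$ is valid (Henckel et al., 2022, Theorem 3).

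The following facts are also standard (cf. Meek, 1995; Perković et al., 2017). We include their short proofs.

**Lemma 12** (*Induced Paths in MPDAGs*). The following hold in an MPDAG $\mathcal G$.

a) If $A\to B-C$, then $A$ and $C$ are adjacent. Hence an induced forward path consists of undirected edges followed by directed edges, where either part may be empty.

b) Every induced forward path is directed in some member.

c) Every possibly causal path has a subsequence that is an induced forward path with the same endpoints.

d) $Y$ is a possible descendant of $T$ if and only if it is a descendant of $T$ in some member. In particular, no possible descendant of $T$ other than $T$ is an ancestor of $T$ in $\mathcal G$.

*Proof.* a) Otherwise, a member with $C\to B$ would have a new v-structure.

b) Choose a member with $V_0\to V_1$. If the path is not directed there, its first backward edge gives a v-structure $V_{i-1}\to V_i\leftarrow V_{i+1}$. This v-structure is also in $\mathcal G$, so the path is not forward.

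c) A shortest subsequence that is a path with the same endpoints is induced. It is forward because the original path is possibly causal.

d) One direction follows from b) and c). Conversely, a directed path in a member is possibly causal in $\mathcal G$, since a backward edge of $\mathcal G$ would close a cycle in that member. The last claim follows because members are acyclic. ∎

## B Proofs

### B.1 Verification

*Proof of Proposition 2 (One Component Determines Validity).* Fix $Y\notin\mathbf Z\cup\{T\}$. We examine the two conditions of (A2).

Condition (i) fails exactly when some descendant of $T$ other than $T$ is an ancestor of both $Y$ and $\mathbf Z$. If such a node exists, the second node of a directed path from $T$ to it has the same property. So (i) fails exactly when some child of $T$ is an ancestor of both $Y$ and $\mathbf Z$. No child of $T$ is an ancestor of $T$, so $\mathrm{Ch}(T)\cap\mathrm{An}(\mathbf Z)=\mathrm{Ch}(T)\cap\mathbf A$. Thus (i) fails if and only if $Y\in\mathrm{De}(\mathrm{Ch}(T)\cap\mathbf A)$.

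Assume from now on that (i) holds, and let $\mathcal D'$ be the DAG in (ii). Every deleted edge then has its head outside $\mathbf A$. Hence each node of $\mathbf A$ has the same family in $\mathcal D'$ as in $\mathcal D$, and $\mathrm{An}(\mathbf Z\cup\{T\},\mathcal D')=\mathbf A$.

Put $\mathbf B=\mathrm{An}(Y,\mathcal D)\setminus\mathbf A$. A directed path that starts outside $\mathbf A$ stays outside $\mathbf A$. It therefore avoids $\mathbf Z\cup\{T\}$ and uses no deleted edge. It follows that $\mathrm{An}(\mathbf Z\cup\{T,Y\},\mathcal D')=\mathbf A\cup\mathbf B$. Let $\mathcal M'$ be the moral graph of this set in $\mathcal D'$. By (A3), it remains to prove that
$$T\text{ and }Y\text{ are connected in }\mathcal M'-\mathbf Z\iff Y\in\mathbf C\cup\mathrm{De}(\mathrm{Ch}(\mathbf C)\setminus\mathbf A).\tag{5}$$

If $Y\in\mathbf A$, then $\mathbf B=\emptyset$ and $\mathcal M'=\mathcal M(\mathbf A)$. Moreover, $Y$ has no ancestor outside $\mathbf A$. Both sides of (5) then say that $Y\in\mathbf C$.

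Now let $Y\notin\mathbf A$. The right side of (5) says that some $U\in\mathbf C$ has a child $X\in\mathbf B$ in $\mathcal D$. Suppose this holds. Since $U\ne T$, the edge $U\to X$ is in $\mathcal D'$. A path from $T$ to $U$ in $\mathcal M(\mathbf A)-\mathbf Z$, this edge, and a directed path from $X$ to $Y$ together connect $T$ and $Y$ in $\mathcal M'-\mathbf Z$.

Conversely, take a path from $T$ to $Y$ in $\mathcal M'-\mathbf Z$. It has an edge from some $U\in\mathbf C\cup\{T\}$ to some $U'\notin\mathbf C\cup\{T\}$. Both nodes lie in the $\mathcal D'$-family of some $X\in\mathbf A\cup\mathbf B$. If $X\in\mathbf A$, this edge belongs to $\mathcal M(\mathbf A)-\mathbf Z$, which contradicts the choice of $U'$. So $X\in\mathbf B$. As $U\in\mathbf A$, we have $U\ne X$, and hence $U\to X$ in $\mathcal D'$. All edges from $T$ into $\mathbf B\subseteq\mathrm{An}(Y,\mathcal D)$ were deleted, so $U\in\mathbf C$. This proves (5). ∎

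*Proof of Proposition 4 (One Component Determines Amenability).* Let $\mathbf S$ be the set of nodes joined to $T$ by an undirected edge. Let $\mathcal G'$ be $\mathcal G$ with $\{T\}\cup\mathrm{Pa}(T)$ removed, and let $\mathbf R\supseteq\mathbf S$ be the set of nodes reachable from $\mathbf S$ by forward paths in $\mathcal G'$. We show that the set of non-amenable outcomes and $\mathrm{De}(\mathbf K_T)$ both equal $\mathbf R$.

*Step 1: Every non-amenable outcome is in $\mathbf R$.* A possibly causal path from $T$ contains no parent of $T$. If its first edge is undirected, then removing $T$ leaves a forward path from $\mathbf S$ in $\mathcal G'$.

*Step 2: Every $Y\in\mathbf R$ is non-amenable and lies in $\mathrm{De}(\mathbf K_T)$.* Let $(V_1,\dots,V_k)$ be a shortest forward path from $\mathbf S$ to $Y$ in $\mathcal G'$, and put $V_0=T$. We claim that $(V_1,\dots,V_k)$ is induced.

As the path is shortest, each chord has the form $V_j\to V_i$ with $1\le i\le j-2$. Suppose there is one. Choose it with $j$ minimal and then with $i$ minimal, so that $(V_1,\dots,V_{j-1})$ is induced.

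The edge between $V_{i-1}$ and $V_i$ is undirected. For $i=1$ this holds by the definition of $\mathbf S$. For $i\ge2$, a directed edge would give $V_j\to V_i\to\dots\to V_{j-1}$ by Lemma 12a). This contradicts Lemma 12d), because $V_j$ is a possible descendant of $V_{j-1}$.

Lemma 12a), applied to $V_j\to V_i-V_{i-1}$, now shows that $V_j$ and $V_{i-1}$ are adjacent. The minimality of $i$ forces $i=1$, so $V_j$ is adjacent to $T$. Each type of edge is impossible:

- $V_j\to T$ is excluded by the definition of $\mathcal G'$.
- $V_j-T$ would put $V_j$ in $\mathbf S$ and give a shorter path.
- $T\to V_j$ would make $T$ an ancestor of $V_1$. Since $V_1-T$, this contradicts Lemma 12d).

This proves the claim. No $V_j$ is a parent of $T$, so $(V_0,\dots,V_k)$ is possibly causal and $Y$ is non-amenable. By Lemma 12a), $(V_1,\dots,V_k)$ is undirected up to some $V_l$ and directed afterwards. Then $V_l\in\mathbf K_T$ and $Y\in\mathrm{De}(V_l)$.

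*Step 3: $\mathrm{De}(\mathbf K_T)\subseteq\mathbf R$.* Let $X\in\mathbf K_T$. Then $X\in\mathbf R$, so $X$ is a possible descendant of $T$ by Step 2. By Lemma 12d), $X$ is not an ancestor of $T$. Every directed path from $X$ therefore stays in $\mathcal G'$, which gives $\mathrm{De}(X)\subseteq\mathbf R$. ∎

*Proof of Lemma 5 (One Member Suffices).* a) If the triple is not amenable or $Y\in\mathrm{De}(T)$, there is a possibly causal path from $T$ to $Y$. Conversely, suppose there is such a path and the triple is amenable. By Lemma 12c), there is an induced forward path from $T$ to $Y$. This path is itself possibly causal, so its first edge is directed. By Lemma 12a), all its edges are directed, and $Y\in\mathrm{De}(T)$.

b) A set that is valid in $\mathcal G$ is valid in $\mathcal D$. It also identifies the effect, so the triple is amenable by (A1). Conversely, assume amenability. The members are Markov equivalent, so they share the same set $\mathcal P$ of factorizing densities. By (A1), one functional $\Phi$ on $\mathcal P$ gives $f(y\mid\mathrm{do}(t))$ for all members. Validity in any one member says that the adjustment formula equals $\Phi$ on $\mathcal P$. This statement does not depend on the member. ∎

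*Proof of Proposition 6 (The Strategies are Sound and Complete for MPDAGs).* The claim about $\mathsf{none}$ is (A1), so assume amenability. If $f(y)$ is returned, then $Y\notin\mathrm{De}(T)$. By Lemmas 5a) and 12d), $Y$ is not a descendant of $T$ in any member, and the formula is correct.

For the parent and ancestor strategies, take the member $\mathcal D$ from (A5). The proposed set contains $\mathrm{Pa}(T,\mathcal D)$, and it contains neither $Y$ nor a descendant of $T$ in $\mathcal D$. It is valid in $\mathcal D$ by (A2), and hence in $\mathcal G$ by Lemma 5b).

For the Oset strategy, we have just seen that a valid set exists. By (A6), it suffices to show that $\mathbf O(T,Y)=\mathrm{Pa}(\mathrm{Cn}(T,Y))\setminus\mathrm{Forb}(T,Y)$. A node of $\mathrm{Pa}(\mathrm{Cn}(T,Y))\cap\mathrm{De}(T)$ lies in $\{T\}\cup\mathrm{Cn}(T,Y)$, and so in $\mathrm{Forb}(T,Y)$. It remains to show that $\mathrm{Forb}(T,Y)\subseteq\mathrm{De}(T)$ (cf. Henckel et al., 2022, Lemma E.6).

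We use $\mathcal G'$ and $\mathbf R$ from the proof of Proposition 4. By Lemma 5a), every possible descendant of $T$ outside $\mathbf R$ is in $\mathrm{De}(T)$. Let $N\ne T$ lie on a possibly causal path from $T$ to $Y$. Its subpath from $N$ to $Y$ is a forward path in $\mathcal G'$. Since $Y\notin\mathbf R$, we get $N\notin\mathbf R$, and so $N\in\mathrm{De}(T)$.

Now let $N'$ be a possible descendant of $N$. By Lemma 12, there is an induced forward path from $N$ to $N'$ that is undirected up to some node $X$ and directed afterwards. The whole path is directed in some member. In that member, all its nodes are descendants of $T$ other than $T$. So the path lies in $\mathcal G'$, and $X$ is a possible descendant of $T$. Reversing the undirected part gives a forward path from $X$ to $N$, so $X\notin\mathbf R$. Therefore $X$ and $N'$ are in $\mathrm{De}(T)$. ∎

### B.2 Runtime

*Proof of Proposition 8 (Batch Verification).* Correctness follows from Lemma 5b), Propositions 2 and 4, and the description of $\mathbf C$ through (4).

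Store $q$ node sets as the rows of a $q\times p$ Boolean matrix. Multiplying it by the adjacency matrix of the directed edges, or by the transpose, applies $\mathrm{Ch}$ or $\mathrm{Pa}$ to all rows. The reflexive transitive closure does the same for $\mathrm{De}$ and $\mathrm{An}$. We compute the closures of $\mathcal G$ and $\mathcal D$ once, by $\lceil\log_2p\rceil$ squarings each. Row-wise unions, intersections, and differences take $O(qp)$ time.

In Step 1, $\mathbf K_T\cup\{T\}$ is the component of $T$ in the subgraph induced by $\mathbf V\setminus\mathrm{Pa}(T)$ in the undirected part of $\mathcal G$. This step thus needs one call to Proposition 7 with $p$ sets, followed by one product. Step 2 takes linear time by (A4). Steps 3 and 5 need a constant number of products and row-wise operations. Step 4 is one call to Proposition 7 with $q$ sets on $2p$ nodes, and $\mathsf{MM}(q,2p)=O(\mathsf{MM}(q,p))$ by splitting into blocks. For $q\ge p$, the total is $\tilde O(\mathsf{MM}(q,p))$.

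Alternatively, each node in Step 1 and each query in Steps 3–6 can be handled by a constant number of searches in graphs of size $O(p+m)$. This gives $O(q(p+m))$. ∎

*Proof of Theorem 9 (AIDs in Matrix Multiplication Time).* Compute $\mathrm{De}(T)$, $\mathrm{An}(T)$, and $\mathrm{NAM}(T)$ for all $T$ in both graphs, as in the previous proof. This takes $\tilde O(\mathsf{MM}(p,p))$ time. By Proposition 4 and Lemma 5a), constant-time look-ups now give the type of answer for each pair and verify the answers $\mathsf{none}$ and $f(y)$. Only the adjustment sets remain to be checked.

a) The proposed set depends on $T$ alone and is already available. Run Algorithm 1 on $\mathcal G_{\text{true}}$ with these $q=p$ queries.

b) Form the $p^2\times p$ matrix whose row $(T,Y)$ is $\mathrm{Cn}(T,Y)$ in $\mathcal G_{\text{guess}}$. By (1), this takes $O(p^3)$ time. One product applies $\mathrm{Pa}$ to all rows, and removing $\mathrm{De}(T)$ from each row leaves the sets $\mathbf O(T,Y)$. Run Algorithm 1 on $\mathcal G_{\text{true}}$ with the $q=p^2$ queries $(T,\mathbf O(T,Y))$.

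In both cases, a pair $(T,Y)$ that receives an adjustment set is a mistake exactly when $Y$ is in the output of its query. Proposition 8 and (2) give the stated bounds. Replacing the products by one graph search per row, and using the second bound of Proposition 8, gives $O(p(p+m))$ and $O(p^2(p+m))$. ∎

### B.3 Reductions

*Proof of Lemma 10 (Oset-AID Counts Good Pairs).* The nodes are the elements of the instance, coordinate nodes $Q_1,\dots,Q_d$, and four nodes $L,R,H_1,H_2$. Below, $T,Y,U,W$ range over $\mathbf T,\mathbf Y,\mathbf U,\mathbf W$. Both graphs contain the edges
$$W\to U\ \text{ for }(U,W)\in\mathbf E,\qquad U\to L,\qquad W\to R.$$
The remaining edges of $\mathcal G_{\text{true}}$ are $L\to T$ and $R\to Y$. The remaining edges of $\mathcal G_{\text{guess}}$ are

- $X\to H_1$ for $X\in\mathbf U\cup\mathbf W\cup\{L,R\}$;
- $H_1\to T$, $T\to H_2$, and $H_2\to Y$;
- $X\to Q_i$ for $X\in\mathbf T\cup\mathbf U\cup\mathbf W$ and $i\in s(X)$;
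- $Q_i\to Y$ for $i\in s(Y)$.

Both graphs are acyclic, since all edges respect the order
$$\mathbf W,\quad\mathbf U,\quad\{L,R\},\quad\{H_1\},\quad\mathbf T,\quad\{H_2,Q_1,\dots,Q_d\},\quad\mathbf Y.$$

Every edge of $\mathcal G_{\text{true}}$ is matched by a directed path in $\mathcal G_{\text{guess}}$. Hence $\mathrm{De}(X,\mathcal G_{\text{true}})\subseteq\mathrm{De}(X,\mathcal G_{\text{guess}})$ for all $X$, and every answer $f(y)$ is correct.

Consider a pair $(X,X')$ of distinct nodes with $X'\in\mathrm{De}(X,\mathcal G_{\text{guess}})$, and let $\mathbf O$ be its Oset in $\mathcal G_{\text{guess}}$. This set contains no descendant of $X$ in $\mathcal G_{\text{true}}$. By (A2), it is valid exactly when it blocks all back-door paths from $X$ to $X'$ in $\mathcal G_{\text{true}}$.

No such path exists if $X\in\mathbf W$, since $X$ then has no parents. Nor does one exist if $X$ or $X'$ is among $H_1,H_2,Q_1,\dots,Q_d$, since these nodes are isolated in $\mathcal G_{\text{true}}$. The nodes of $\mathbf Y$ have no children in $\mathcal G_{\text{guess}}$. Three cases remain.

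1. *$X\in\mathbf U$ and $X'=L$.* Here $\mathbf O=\mathbf U\setminus\{X\}$. The nodes of $\mathbf T$ have degree one in $\mathcal G_{\text{true}}$. So a back-door path must end with an edge $U\to L$, where $U\in\mathbf U\setminus\{X\}$. It is blocked at $U$.

2. *$X\in\mathbf U\cup\{L,R\}$ and $X'\in\mathbf T\cup\mathbf Y$.* Here $H_1\in\mathrm{Cn}(X,X')$ in $\mathcal G_{\text{guess}}$. The node $X$ has the same parents in both graphs, and they lie in $\mathbf U\cup\mathbf W$. In $\mathcal G_{\text{guess}}$ they are parents of $H_1$ and not descendants of $X$. They therefore belong to $\mathbf O$, which is valid.

3. *$X=T\in\mathbf T$ and $X'=Y\in\mathbf Y$.* In $\mathcal G_{\text{guess}}$,
$$\mathrm{Cn}(T,Y)=\{H_2,Y\}\cup\{Q_i:i\in s(T)\cap s(Y)\}.$$
So $L,R\notin\mathbf O$, and a node of $\mathbf U\cup\mathbf W$ is outside $\mathbf O$ exactly when it is free for $(T,Y)$. Every path from $T$ to $Y$ in $\mathcal G_{\text{true}}$ starts with $T\leftarrow L\leftarrow U\leftarrow W$ for some $(U,W)\in\mathbf E$, and both $U$ and $W$ are non-colliders on it. If the path is not blocked, $(T,Y)$ is good. Conversely, if $(U,W)\in\mathbf E$ and both nodes are free, then $T\leftarrow L\leftarrow U\leftarrow W\to R\to Y$ is not blocked.

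The mistakes are thus exactly the good pairs.

Finally, give each node two new parents that have no other edges, using the same new nodes in both graphs. Every edge now lies in a v-structure, so each graph is its own CPDAG. The inclusion between descendant sets persists, so the answers $f(y)$ remain correct and Osets still contain no true descendants of the treatment. A pair whose outcome is new receives the answer $f(y)$. A pair whose treatment is new has no back-door path.

For a pair of old nodes, the Oset gains only new nodes. These lie on no path between old nodes and are not descendants of old nodes, so they do not affect blocking. The set of mistakes is unchanged. The size bounds follow from the lists of edges. ∎

*Proof of Theorem 11 (Consequences of Faster Algorithms).* Every DAG constructed below is its own CPDAG, so the arguments apply to both input types.

*Intersecting pairs.* Let $\mathbf A$ and $\mathbf B$ be disjoint sets of $n$ elements each, and let every element $X$ carry a set $s(X)\subseteq\{1,\dots,d\}$. Let $\nu$ be the number of pairs $(A,B)\in\mathbf A\times\mathbf B$ with $s(A)\cap s(B)\ne\emptyset$. We encode intersections by paths through coordinate nodes, as is standard (cf. Borassi, 2016). The graph $\mathcal G_{\text{guess}}$ has no edges.

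The ancestor strategy then always returns $f(y)$. Its mistakes are the pairs $(T,Y)$ of distinct nodes with $Y\in\mathrm{De}(T,\mathcal G_{\text{true}})$. Let $\mathcal G_{\text{true}}$ have edges $A\to Q_i$ for $i\in s(A)$ and $Q_i\to B$ for $i\in s(B)$. The distance is the number of edges plus $\nu$. To put every edge in a v-structure, add two new common parents of all $Q_i$ and two further new common parents of all $B\in\mathbf B$. The additional mistakes have one of these four nodes as treatment, and four graph searches count them.

The parent strategy always returns the empty adjustment set. For $\mathbf X\subseteq\mathbf A\cup\mathbf B$, let $\mathcal G_{\text{true}}$ have edges $Q_i\to X$ for $X\in\mathbf X$ and $i\in s(X)$. Give each $X\in\mathbf X$ two new parents of its own, so that every edge lies in a v-structure. By (A2), $(T,Y)$ is a mistake exactly when $T\in\mathbf X$ and $Y$ either is a parent of $T$ or shares a parent with $T$. Writing $\delta(\mathbf X)$ for the resulting distance, we obtain
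$$\delta(\mathbf A\cup\mathbf B)-\delta(\mathbf A)-\delta(\mathbf B)=2\nu.$$

For either strategy, at most three evaluations on graphs with $O(n+d)$ nodes and $O(nd)$ edges thus determine $\nu$. Moreover, the mistakes in $\mathbf A\times\mathbf B$ are exactly the intersecting pairs.

a) Take $d=n$. Let the sets of $\mathbf A$ be the supports of the rows of one Boolean matrix, and those of $\mathbf B$ the supports of the columns of another. The intersecting pairs are the nonzero entries of the product.

b) Let $\Gamma$ be an undirected graph on $[n]=\{1,\dots,n\}$, with neighborhoods $N(v)$. Let $\mathbf A$ and $\mathbf B$ be copies of $[n]$. Compute $\nu$ with $s(A_v)=s(B_v)=N(v)$, and compute $\nu'$ after changing each $s(B_v)$ to $N(v)\cup\{v\}$. Then $\nu'-\nu$ counts the ordered pairs of adjacent nodes with no common neighbor. So $\Gamma$ has a triangle exactly when $\nu'-\nu$ is less than twice its number of edges.

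c) Let $\mathbf T,\mathbf Y,\mathbf U,\mathbf W$ be copies of the node set $[n]$ of $\Gamma$, and let $\mathbf E$ contain $(U_u,W_w)$ whenever $u$ and $w$ are adjacent. Use $d=3n$ coordinates in three blocks, so that each $s(X)$ is a triple of subsets of $[n]$. With $\bar N(v)=[n]\setminus N(v)$, which contains $v$, put
$$s(T_v)=(\{v\},[n],\{v\}),\qquad s(Y_v)=([n],\{v\},\bar N(v)),$$
$$s(U_v)=s(W_v)=(\bar N(v),\bar N(v),[n]).$$
The intersection $s(U_u)\cap s(T_t)\cap s(Y_y)$ is empty in the first, second, and third block exactly when $t\in N(u)$, $y\in N(u)$, and $t\in N(y)$, respectively. So $U_u$ is free for $(T_t,Y_y)$ exactly when $t,y,u$ form a triangle, and likewise for $W_w$. Hence $(T_t,Y_y)$ is good exactly when $ty$ is an edge of a 4-clique. In $O(n^2)$ time, Lemma 10 gives two graphs on $O(n)$ nodes whose Oset-AID is zero exactly when $\Gamma$ has no 4-clique.

d) A 2-OV instance has a solution exactly when $\nu<n^2$. Add $O(nd)$ isolated nodes to both graphs in each evaluation, so that $m\le p=O(nd)$. Pairs involving these nodes are never mistakes, so the distances are unchanged.

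e) Let $\mathbf T,\mathbf Y,\mathbf U$ be the three lists of a 3-OV instance. Let $\mathbf W=\{W\}$ with $s(W)=\emptyset$, and let $\mathbf E=\mathbf U\times\mathbf W$. A good pair exists exactly when the instance has a solution. The graphs of Lemma 10 have $O(nd)$ nodes and edges. Padding them with isolated nodes as in d) gives $m\le p=O(nd)$ and leaves the Oset-AID unchanged. ∎
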